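# How Much Can Range Propagation Save? Near-Tight Query Bounds for Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Solvers for nuclear norm minimization apply Singular Value Thresholding (SVT) to a sequence of slowly changing matrices. The fast randomized SVT (FRSVT) of Oh *et al.* exploits this by passing a basis from one call to the next, and its error is bounded in terms of the discarded singular values. We determine, up to polylogarithmic factors, how many exact matrix–vector products such a guarantee requires. Suppose that at most $k$ singular values exceed the threshold $\tau$, that the others have Euclidean norm at most $R\ge\tau$, and that consecutive matrices differ by at most $\nu R$ in Frobenius norm, with these parameters known. For small $\varepsilon$ and $\varepsilon\le\nu\le1$, root-mean-square Frobenius error $\varepsilon R$ on each of $h$ calls costs
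$$\tilde\Theta\Big(k\big((\nu+1/h)/\varepsilon^2\big)^{1/5}\Big)$$
products per call, in the worst case over $R$ and the dimensions. Thus an isolated call costs $\tilde\Theta(k\varepsilon^{-2/5})$, and a long sequence with $\nu=\Theta(\varepsilon)$ costs $\tilde\Theta(k\varepsilon^{-1/5})$ per call. The lower bound holds for all adaptive randomized algorithms. Once $\nu/\varepsilon$ exceeds an absolute constant, propagating only $O(k)$ leading singular vectors, even exact ones, cannot improve on the exponent $2/5$.

## 1 INTRODUCTION

First-order methods for low-rank optimization spend most of their time on the proximal map of the nuclear norm. For $A=\sum_i\sigma_iu_iv_i^\top$, this map is the SVT operator [2],
$$\mathbb S_\tau(A)=\operatorname*{argmin}_X\ \tau\|X\|_*+\tfrac12\|X-A\|_F^2=\sum_i(\sigma_i-\tau)_+\,u_iv_i^\top .\tag{1}$$

FRSVT [1] evaluates it on a projection of $A$ found from $k+p$ random samples. When $\sigma_{k+1}\le\tau$, Theorem 3 of [1] bounds the mean-square error by $\frac{k}{p-1}\sum_{j>k}\sigma_j^2$. An error of $\varepsilon$ times the norm of the tail therefore costs $O(k/\varepsilon^2)$ matrix–vector products. FRSVT also reuses the singular vectors of the previous call, a device named *range propagation*, whose benefit is shown experimentally.

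This paper asks how cheaply that guarantee can be met, and how much any form of propagation can save.

**Problem (SVT along a sequence).** *Fix integers $k,h\ge1$ and reals $R\ge\tau>0$, $0<\varepsilon\le\frac12$ and $\varepsilon\le\nu\le1$. A sequence $A_1,\dots,A_h\in\mathbb R^{m\times n}$ is admissible if, for all $t$,*
$$\sigma_{k+1}(A_t)\le\tau,\qquad\sum_{j>k}\sigma_j(A_t)^2\le R^2,\qquad\|A_t-A_{t-1}\|_F\le\nu R\quad(t\ge2).$$
*In call $t$, an algorithm that knows the parameters makes adaptive products $A_tx$ and $A_t^\top y$ and returns a matrix $X_t$. It is accurate if*
$$\mathbb E\|X_t-\mathbb S_\tau(A_t)\|_F^2\le\varepsilon^2R^2$$
*for every $t$ and every admissible sequence. Its cost is the worst-case expected number of products, divided by $h$.*

No spectral gap and no bound on $\sigma_1$ is assumed. The answer is governed by
$$r=\frac{R}{\tau\sqrt k},\qquad q_*=\min\Big\{\frac1{\sqrt{\varepsilon r}},\ \ r^2,\ \ \frac{r^2}{h}+\Big(\frac{\nu r}{\varepsilon}\Big)^{1/3}\Big\}.\tag{2}$$

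| Symbol | Meaning |
|---|---|
| $k$, $R$ | Bounds on the output rank ($k\le n$) and on the tail norm |
| $\varepsilon$, $\nu$, $h$ | Relative error, relative drift, number of calls |
| $(\cdot)_+$ | Positive part of a number or of a symmetric matrix |
| $\tilde O$, $\tilde\Theta$ | Bounds up to factors polylogarithmic in $n/\varepsilon$ |

TABLE 1: Notation

The contributions are as follows.

• We give an accurate algorithm of cost $\tilde O(k(1+q_*))$ (Theorem 1). It propagates a coarse model of the spectrum below the threshold and uses that model as a preconditioner.

• We prove that every accurate algorithm has cost $\Omega(kq_*)$, provided $q_*$ exceeds an absolute constant and $\min(m,n)\ge R^2/\tau^2$ (Theorem 2). Maximizing over $R$ gives the fifth-root law of the abstract (Corollary 1).

• We show that, in the worst case, up to $R^2/(2\tau^2)$ exact leading singular triplets of the previous matrix save at most polylogarithmic factors (Theorem 3). This holds under provisos like those of Theorem 2, when $\nu/\varepsilon$ exceeds an absolute constant.

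| Method | Products per call |
|---|---|
| Bound of [1], without power iteration | $O(k\varepsilon^{-2})$ |
| FRSVT from a Gaussian start, any fixed width and power | $\Omega(k\varepsilon^{-1})$ |
| Reduction to low-rank approximation [5] | $\tilde O(k\varepsilon^{-2/3})$ |
| **Optimal, isolated call** | $\tilde\Theta(k\varepsilon^{-2/5})$ |
| **Optimal, $\nu=\Theta(\varepsilon)$ and $h\ge1/\varepsilon$** | $\tilde\Theta(k\varepsilon^{-1/5})$ |

TABLE 2: Costs for small $\varepsilon$, in the worst case over $R$ and the dimensions

### 1.1 Related Works

By the pseudo-contraction argument of [1], a rank-$k$ approximation whose squared Frobenius error is within $1+\varepsilon^2$ of optimal yields SVT error at most $\varepsilon R$. Bakshi *et al.* [5] compute such an approximation with $\tilde O(k\varepsilon^{-2/3})$ products. This is the best earlier bound we know for our problem, and it is essentially optimal for low-rank approximation [5], [6], [7]. Our results show that SVT is polynomially easier, even for one call.

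Warm starts for SVT appear in [1], [8], [9], and Bellavia *et al.* [10] derive Lanczos stopping rules from the pseudo-contraction. These works give no query lower bounds. Drifting matrices have been studied in the query model for trace estimation [11], [12]. The reduction used there interpolates slowly between independent hard instances. Applied here it would give only $\Omega(\nu k\varepsilon^{-2/5})$, which tends to zero for $\nu=\varepsilon\to0$. We keep the interpolation, but extract many hard calls from each instance.

Several tools are borrowed.

- The binary-tree schedule of Sec. 2.2 follows Woodruff *et al.* [12].
- Shift-and-invert [15] and low-rank preconditioning [16] are standard.
- The observation that adaptive queries leave a fresh Wishart block is due to Braverman *et al.* [13]. It was applied to inverse traces in [14] and to low-rank approximation in [5], [7]. Zhang *et al.* [7] accumulate a posterior estimate one query at a time, as we do in Lemma 3.

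**Scope of this work** We count products in exact arithmetic. Other arithmetic and storage are not charged. The bounds concern the SVT module on worst-case sequences, and we make no claim about the sequences produced by a particular host algorithm.

## 2 SVT WITH MODEL PROPAGATION

Like FRSVT, the algorithm thresholds a projection of $A$. The following consequence of strong convexity shows that the projection may miss singular vectors just above the threshold.

**Proposition 1.** *Let $\sigma_{k+1}(A)\le\tau\le\rho$ and let $P$ be an orthogonal projector. Then*
$$\|\mathbb S_\tau(A)-\mathbb S_\tau(AP)\|_F\le2\sqrt k\,(\rho-\tau)+\Big(\sum_{\sigma_i>\rho}\sigma_i^2\|(I-P)v_i\|^2\Big)^{1/2}.$$

*Proof.* Let $f(X)=\rho\|X\|_*+\frac12\|X-A\|_F^2$, with minimizer $X^*=\mathbb S_\rho(A)$. The matrix $\hat X=\mathbb S_\rho(AP)$ minimizes $f$ subject to $X=XP$. Since $f$ is 1-strongly convex and $\|X^*P\|_*\le\|X^*\|_*$,
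$$\begin{aligned}\tfrac12\|\hat X-X^*\|_F^2&\le f(X^*P)-f(X^*)\\&\le\langle A-X^*,X^*(I-P)\rangle+\tfrac12\|X^*(I-P)\|_F^2\\&=\tfrac12\sum_{\sigma_i>\rho}(\sigma_i^2-\rho^2)\|(I-P)v_i\|^2 .\end{aligned}$$
Both $A$ and $AP$ have at most $k$ singular values above $\tau$. Changing the threshold from $\rho$ to $\tau$ therefore moves each output by at most $\sqrt k(\rho-\tau)$. □

For the rest of this section, scale so that $\tau=1$ and put
$$\delta=\min\{1,\varepsilon r/6\},\qquad b=1+\lceil\log_2(1/\varepsilon)\rceil,\qquad\zeta=\frac{\varepsilon^2}{4(b+1)} .$$
Since $R\ge1$, we have $1/\delta\le6\sqrt n/\varepsilon$. The basic subroutine is block Krylov iteration.

**Lemma 1 (from [4]).** *Let $E\in\mathbb R^{n\times n}$ be symmetric, $j\ge1$ and $0<\alpha\le\frac12$. A procedure $\mathrm{Split}(E,j,\alpha)$ uses $\tilde O(j/\sqrt\alpha)$ products with $E$ and returns an explicit symmetric matrix $\hat E$ of rank $\tilde O(j)$. With probability at least $1-\zeta$,*
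$$\|E-\hat E\|_2\le(1+\alpha)\,\sigma_{j+1}(E).$$

*Proof.* Theorem 1 of [4] finds a projector $P$ of rank at most $j$ with $\|(I-P)E\|_2\le(1+\alpha)\sigma_{j+1}(E)$, with probability $0.99$, using $O(j\log n/\sqrt\alpha)$ products. Let $P$ instead project onto the sum of the ranges from $O(\log(1/\zeta))$ independent runs. Return $\hat E=PE+EP-PEP$, so that $E-\hat E=(I-P)E(I-P)$. If $j\ge n$, take $P=I$. □

### 2.1 Finding the Range from a Preconditioner

Let $F=(1+\delta)I-A^\top A$. This matrix may have $k$ negative eigenvalues of any size, so a preconditioner is only required to work outside a few directions.

**Definition 1.** *A symmetric matrix $M$ with $\delta I\preceq M\preceq4I$ is a $\kappa$-preconditioner for $A$, where $\kappa\ge1$, if*
$$\kappa^{-1}x^\top Mx\le x^\top Fx\le x^\top Mx$$
*for all $x$ in some subspace of codimension at most $2k$.*

The matrix $2I$ is always a $(2/\delta)$-preconditioner, as one sees on the orthogonal complement of $v_1,\dots,v_k$.

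---

**Algorithm 1** One SVT call

**Input:** $A$, an explicit matrix $M\succ0$, and $\kappa\ge1$.

1. Set $\theta=\delta/25$ and $J=\lceil\log_{4/3}(1/\theta)\rceil$.
2. Let $E=I-M^{-1/2}FM^{-1/2}$ and $\hat E=\mathrm{Split}(E,4k,1/(2\kappa))$.
3. Let $F_0=F+M^{1/2}\hat EM^{1/2}$, and let $Z$ be a basis of $\operatorname{Range}(M^{1/2}\hat E)$.
4. For $0\le i\le\lceil\log_2(16/\delta)\rceil$, put $\mu_i=2^i\delta$. Let $\Gamma_i$ be the linear map that approximates $(F_0+\mu_iI)^{-1}$ by $\lceil\sqrt\kappa\ln(4/(\theta\sqrt\delta))\rceil$ Chebyshev steps for the interval $[1/(2\kappa),2]$, with preconditioner $M+\mu_iI$.
5. Draw a standard Gaussian $\Omega\in\mathbb R^{m\times(2k+4)}$.
6. Let $P$ project onto the span of the columns of $A^\top\Omega$, $F_0^jZ$ and $\Gamma_i^jZ$, over all $i$ and $0\le j\le J$.

**Output:** $X=\mathbb S_1(AP)$.

---

**Proposition 2.** *Let $A$ belong to an admissible sequence. Algorithm 1 uses $\tilde O(k\sqrt\kappa)$ products, and the following hold.*

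*(a) If $M$ is a $\kappa$-preconditioner and Split succeeds, then $\|X-\mathbb S_1(A)\|_F\le\varepsilon R/2$.*

*(b) In every case, $\mathbb E_\Omega\|X-\mathbb S_1(A)\|_F^2\le2R^2$.*

*Proof.* A product with $E$ or $F_0$ takes two queries, and $Z$ has $\tilde O(k)$ columns. This gives the count.

For (b), nonexpansiveness bounds the error by $\|A(I-P)\|_F$. The columns $A^\top\Omega$ alone make its mean square at most $2R^2$, by the range-finder bound of [3] (Theorem 1 in [1]) with target rank $k+1$ and oversampling $k+3$.

For (a), the Rayleigh quotient of $E$ lies in $[0,1-1/\kappa]$ on a subspace of codimension at most $2k$. By the Courant–Fischer theorem, at most $4k$ eigenvalues of $E$ lie outside this interval. Hence $\|E-\hat E\|_2\le1-1/(2\kappa)$. Since $F_0=M^{1/2}(I-E+\hat E)M^{1/2}$,
$$M/(2\kappa)\preceq F_0\preceq2M\preceq8I .$$

It follows that $(M+\mu_iI)^{-1}(F_0+\mu_iI)$ has its spectrum in $[1/(2\kappa),2]$. After $a$ Chebyshev steps, the error operator has norm at most $2e^{-a/\sqrt\kappa}$ in the $(M+\mu_iI)$-norm. The condition number of $M+\mu_iI$ is at most $4/\delta$, so
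$$\|I-\Gamma_i(F_0+\mu_iI)\|_2\le\theta .\tag{3}$$

Let $v$ be a unit right singular vector of $A$ with $\sigma^2=1+\delta+\mu$ and $\mu\ge\delta$. Then $Fv=-\mu v$, and therefore
$$z:=(F_0+\mu I)v=M^{1/2}\hat EM^{1/2}v\in\operatorname{Range}(Z).$$
We claim that $\sigma\|(I-P)v\|\le\delta$.

If $\mu\ge16$, iterating $v=z/\mu-F_0v/\mu$ gives $\|(I-P)v\|\le(8/\mu)^J$. Thus
$$\sigma\|(I-P)v\|\le\sqrt{\mu+2}\,(8/\mu)^J\le5\cdot2^{-J}\le\delta .$$

If $\mu<16$, choose $i$ with $\mu_i/2<\mu\le\mu_i$ and put $w=\mu_i-\mu$. By (3),
$$v=\Gamma_iz+w\Gamma_iv+y,\qquad\|y\|\le\theta,\qquad\|w\Gamma_i\|_2\le\tfrac{1+\theta}2\le\tfrac34 .$$
Iterating $J$ times gives $\|(I-P)v\|\le4\theta+(3/4)^J\le5\theta$. Since $\sigma\le5$, the claim follows.

Proposition 1 with $\rho=\sqrt{1+2\delta}\le1+\delta$ now bounds the error by $3\sqrt k\,\delta\le\varepsilon R/2$. □

### 2.2 Propagating a Model

The preconditioner comes from a model of a power of $A_t^\top A_t$. Fix a tolerance $g\ge\delta$ such that $\gamma:=3bg\le1$, and set
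$$\eta=\lceil\log_2(1/g)\rceil,\qquad Y_t=(A_t^\top A_t)^\eta .$$
Let $L$ be the largest power of two not exceeding $\max\{1,g/\nu\}$. In this subsection the calls are numbered $0,\dots,h-1$.

If $L$ divides $t$, the model is rebuilt:
$$B_t=\mathrm{Split}\big(Y_t,\ k+\lceil2R^2\rceil,\ 1/b\big).$$
Otherwise, let $2^a<L$ be the largest power of two dividing $t$, put $t'=t-2^a$, and correct the stored model $B_{t'}$:
$$B_t=B_{t'}+\mathrm{Split}(Y_t-B_{t'},\ j_a,\ 1/b),\qquad j_a=2k+\big\lceil(2^{a+1}\eta\nu R/g)^2\big\rceil .$$
Only products with the current matrix are needed. Since $L\le1/\varepsilon$, each $B_t$ is a sum of at most $b$ outputs of Split.

**Proposition 3.** *The models have rank $\tilde O(k+R^2)$, and maintaining them takes*
$$\tilde O\big(k+R^2/h+R^2\min\{1,\nu/g\}\big)$$
*products per call on average. If the Split calls that make up $B_t$ succeed, then*
$$M_t=\big((1+\gamma)I-B_t\big)_++\gamma I$$
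*is a $\kappa$-preconditioner for $A_t$ with $\kappa=\max\{\eta,3\gamma/\delta\}$.*

*Proof. Cost.* There are at most $1+h/L$ rebuilds, and at most $h/2^a$ corrections at level $a$. Corrections occur only if $L>1$. In that case $\nu/g\le1/L$, so $j_a=\tilde O(k+4^aR^2/L^2)$. This gives the rank bound. Summing over $2^a<L$ gives $\tilde O(hk+R^2+hR^2/L)$ products in total, and $1/L\le2\min\{1,\nu/g\}$.

*Model error.* For $j=k+\lceil2R^2\rceil$ we have $\sigma_{j+1}(A_t)^2\le\frac12$, and so $\sigma_{j+1}(Y_t)\le g$.

For a correction, let $C_t=\bar A_t^\top\bar A_t$ with $\bar A_t=A_t-\mathbb S_1(A_t)$. The map $A_t\mapsto\bar A_t$ is the projection onto the spectral unit ball, so it is nonexpansive in Frobenius norm. Telescoping gives
$$\|C_t^\eta-C_{t'}^\eta\|_F\le2\eta\|A_t-A_{t'}\|_F\le2^{a+1}\eta\nu R .$$
Each difference $Y_t-C_t^\eta$ has rank at most $k$. Hence $\sigma_{j_a+1}(Y_t-Y_{t'})\le g$, and
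$$\|Y_t-B_t\|_2\le(1+1/b)\big(g+\|Y_{t'}-B_{t'}\|_2\big).$$
Along a chain of length at most $b$, this yields $\|Y_t-B_t\|_2\le bg(1+1/b)^b\le\gamma$.

*Preconditioner.* We now have
$$I-Y_t\preceq(1+\gamma)I-B_t\preceq(1+2\gamma)I-Y_t .$$
So the middle matrix has at most $k$ negative eigenvalues, and $\delta I\preceq M_t\preceq4I$. Let $x$ be orthogonal to the corresponding eigenvectors and to the top $k$ right singular vectors of $A_t$. Then
$$x^\top\big((1+\gamma)I-Y_t\big)x\le x^\top M_tx\le x^\top\big((1+3\gamma)I-Y_t\big)x .$$
Only eigenvalues $\lambda\in[0,1]$ of $A_t^\top A_t$ contribute to the outer terms. For these,
$$1+\delta-\lambda\le1+\gamma-\lambda^\eta,\qquad1+3\gamma-\lambda^\eta\le\eta(1-\lambda)+3\gamma\le\kappa(1+\delta-\lambda).\qquad\square$$

### 2.3 Query Complexity

**Theorem 1 (Upper bound).** *There is an accurate algorithm of cost $\tilde O(k(1+q_*))$. It remains accurate if the admissible sequence is chosen adaptively in response to earlier outputs.*

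*Proof.* Run Algorithm 1 in every call, either with $M=2I$ or with $M=M_t$. The hypothesis of Proposition 2(a) depends on at most $b+1$ calls of Split, each with fresh randomness. It therefore fails with probability at most $\varepsilon^2/4$. Since $\Omega$ is drawn afterwards, the mean-square error is at most
$$\varepsilon^2R^2/4+(\varepsilon^2/4)\cdot2R^2\le\varepsilon^2R^2 .$$

The choice $M=2I$ costs $\tilde O(k/\sqrt\delta)$. This gives the first term of (2) and settles the case $\delta=1$.

Now let $\delta=\varepsilon r/6$. For $q\ge1$, put $g=\delta q^2$. If $3bg>1$, the choice $M=2I$ already costs $\tilde O(kq)$. Otherwise Proposition 3 gives $\kappa=\tilde O(q^2)$. In both cases, since $R^2=kr^2$, the cost is
$$\tilde O\Big(k\Big(q+\frac{r^2}h+\min\Big\{r^2,\frac{\nu r}{\varepsilon q^2}\Big\}\Big)\Big).$$
The choices $q=1$ and $q=1+(\nu r/\varepsilon)^{1/3}$ give the other two terms of (2). □

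## 3 ANALYSIS OF THE LIMITS

A hard matrix can be replaced by an independent one only after many calls, so it must supply many hard calls in the meantime. We construct a random matrix in which any of many small, publicly known perturbations lifts $k$ eigenvalues above the threshold. Answering all of these calls requires a number of products proportional to the dimension.

### 3.1 A Weighted Wishart Matrix

Fix integers $q,L\ge1$, and put
$$D=kL,\qquad s=8D,\qquad d=qs .$$
Let $G\in\mathbb R^{(d+s)\times d}$ be standard Gaussian, and define
$$W_0=G^\top G,\qquad\Lambda=\operatorname{diag}(q^{-1/2}I_s,\ I_{d-s}),\qquad W=\frac qs\,\Lambda W_0\Lambda .$$
Let $\Pi$ project onto the first $s$ coordinates. Let $\Pi_1,\dots,\Pi_L$ project onto disjoint sets of $k$ of these coordinates.

We use three standard facts.

**(F1)** A standard Gaussian $a\times a'$ matrix has norm above $\sqrt a+\sqrt{a'}+x$ with probability at most $e^{-x^2/2}$ [18].

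**(F2)** If $a-a'=s\ge4$ and $x\ge1$, its pseudoinverse has norm above $x\,e\sqrt a/(s+1)$ with probability at most $x^{-(s+1)}$ [3, Prop. 10.4].

**(F3)** In a standard Wishart matrix of dimension $a'$ with $a$ degrees of freedom, the Schur complement of a $j\times j$ principal block is standard Wishart with $a-j$ degrees of freedom, and is independent of those $j$ rows. If $a>a'+1$, the inverse of the full matrix has mean $I/(a-a'-1)$ [17, Sec. 3.2].

By (F3), the leading $s\times s$ block of $W_0^{-1}$ has the law of $(G'^\top G')^{-1}$, where $G'$ is a $2s\times s$ standard Gaussian matrix.

**Lemma 2.** *The following event $\mathcal E$ has probability at least $0.99$:*
$$\tfrac1{120}I\preceq W\preceq16q^2I,\qquad\Pi W^{-1}\Pi\succeq\tfrac1{16}\Pi .$$

*Proof.* Apply (F1) with $x=1.5\sqrt{a'}$ and (F2) with $x=2$. Except with probability $2e^{-9}+2\cdot2^{-9}<0.01$,
$$\|G\|_2^2\le16d,\qquad\|G'\|_2^2\le16s,\qquad\|G^\dagger\|_2^2\le60q/s,\qquad\|G'^\dagger\|_2^2\le60/s .$$
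The first bound gives $W\preceq16q^2I$. The leading block of $W^{-1}=(s/q)\Lambda^{-1}W_0^{-1}\Lambda^{-1}$ is $s$ times that of $W_0^{-1}$, so its spectrum lies in $[1/16,60]$. The other diagonal block has norm at most $60$. Finally, the norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. □

On $\mathcal E$, the trace $\operatorname{tr}(\Pi W^{-1})$ is of order $s$. The next lemma shows that one query uncovers only $O(1/q)$ of it on average.

**Lemma 3.** *Let a randomized algorithm make at most $N\le d/2$ adaptive products with $W$. Let $V$ be a basis of the span of its queries, and put $K=V(V^\top WV)^{-1}V^\top$. Then*
$$\mathbb E\operatorname{tr}(\Pi K)\le30N/q .$$

*Proof.* Fix the random seed. The matrix $K$ increases with the span, so we may assume exactly $N$ linearly independent queries. Querying $W$ at $x$ is equivalent to querying $W_0$ at $\Lambda x$. Orthonormalize the transformed queries in order, let $V_j$ contain the first $j$ of them, and let $\mathcal F_j$ be the history after $j$ queries. Define
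$$K_j=V_j(V_j^\top W_0V_j)^{-1}V_j^\top,\qquad T_j=I-K_jW_0,\qquad S_j=W_0-W_0K_jW_0 .$$
Then $\operatorname{tr}(\Pi K)=s\operatorname{tr}(\Pi K_N)$. The matrices $K_j$, $T_j$ and $W_0-S_j$ are determined by $\mathcal F_j$.

The matrix $S_j$ vanishes on $\operatorname{Range}(V_j)$. Given $\mathcal F_j$, its restriction to the orthogonal complement is standard Wishart with $d+s-j$ degrees of freedom. This follows by induction, as in [13]. Indeed, the next unit query $x\perp V_j$ is determined by $\mathcal F_j$ and reveals exactly $S_jx$. The matrix $S_{j+1}$ is the Schur complement of $S_j$ with respect to $x$, so rotation invariance and (F3) apply.

Block inversion gives
$$W_0^{-1}=K_j+T_jS_j^\dagger T_j^\top,\qquad K_{j+1}=K_j+\frac{T_jxx^\top T_j^\top}{x^\top S_jx}.\tag{4}$$
By (F3), $\mathbb E[S_j^\dagger\mid\mathcal F_j]=(I-V_jV_j^\top)/(s-1)\succeq xx^\top/(s-1)$. The first identity in (4) therefore gives
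$$T_jxx^\top T_j^\top\preceq(s-1)\,\mathbb E[W_0^{-1}\mid\mathcal F_j].$$
Compress by $\Pi$, take norms, and use Jensen's inequality. Integrating (F2) then gives
$$\mathbb E\|\Pi T_jx\|^2\le(s-1)\,\mathbb E\|G'^\dagger\|_2^2\le(s-1)\cdot\frac{2e^2s}{(s+1)^2}\cdot\frac{s+1}{s-1}\le15 .$$
Also,
$$\mathbb E\big[(x^\top S_jx)^{-1}\mid\mathcal F_j\big]=\frac1{d+s-j-2}\le\frac2d .$$
By the second identity in (4), each query raises $\mathbb E\operatorname{tr}(\Pi K_j)$ by at most $30/d$. Multiplying by $sN$ finishes the proof. □

### 3.2 Many Thresholdings of One Matrix

Let $H_i=(32\Pi_i-W)_+$ for $1\le i\le L$. Fix the absolute constants
$$c_1=\frac1{32\cdot120^2},\qquad c_2=\Big(\frac{c_1}{368}\Big)^2,\qquad\xi=\frac{c_2}{250}.$$
We have not tried to optimize them.

**Proposition 4.** *Let $q\ge1/\xi$. Suppose an algorithm makes at most $\xi qD$ products with $W$ and returns $\hat H_1,\dots,\hat H_L$. Then the probability that $\mathcal E$ holds and*
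$$\sum_{i=1}^L\|\hat H_i-H_i\|_F^2\le\xi^2D\tag{5}$$
*is less than $1/2$.*

*Proof.* Put $Z=\sum_iH_i\Pi_i$, $\hat Z=\sum_i\hat H_i\Pi_i$ and $p=\lceil\xi q\rceil\le2\xi q$. Extend the algorithm by querying the nonzero columns of $\hat Z,W\hat Z,\dots,W^p\hat Z$. This adds at most $(p+1)D\le3\xi qD$ products. For the extended algorithm, Lemma 3 gives
$$\mathbb E\operatorname{tr}(\Pi K)\le120\xi D<c_2D/2 .$$
By Markov's inequality, it suffices to show that $\mathcal E$ and (5) imply $\operatorname{tr}(\Pi K)\ge c_2D$. Assume both.

*Step 1: the exact answers.* Take $a\in\operatorname{Range}(\Pi_i)$, and put $y=W^{-1}a$ and $B=\Pi_iW^{-1}\Pi_i\succeq\Pi_i/16$. Then
$$y^\top(32\Pi_i-W)y=32\,a^\top B^2a-a^\top Ba\ge a^\top Ba=y^\top Wy\ge\|y\|^2/120 .$$
Since also $32\Pi_i-W\preceq32\Pi_i$, the matrix $H_i$ has exactly $k$ nonzero eigenvalues, all in $[1/120,32]$.

From $H_i(32\Pi_i-W)=H_i^2$ we obtain
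$$32\operatorname{tr}(H_i\Pi_i)\ge\operatorname{tr}(H_i^2),\qquad\operatorname{tr}(H_iWH_i)\le32\operatorname{tr}(H_i\Pi_iH_i)\le32^3k .$$
The summands of $Z$ occupy disjoint columns, so
$$\operatorname{tr}Z\ge c_1D,\qquad\|W^{1/2}Z\|_F\le182\sqrt D,\qquad\|\hat Z-Z\|_F\le\xi\sqrt D .\tag{6}$$

*Step 2: filtering the error.* Define a polynomial $\varphi$ of degree $p$ by
$$\varphi(16q^2\sin^2\alpha)=\frac1{2p+1}\sum_{j=-p}^p\cos(2j\alpha)=\frac{\sin((2p+1)\alpha)}{(2p+1)\sin\alpha}.$$
We have $1-\cos(2j\alpha)\le2|\sin(j\alpha)|\le2p|\sin\alpha|$ for $|j|\le p$. The two expressions for $\varphi$ thus give, on $[0,16q^2]$,
$$|\varphi(x)|\le1,\qquad\sqrt x\,|\varphi(x)|\le2/\xi,\qquad|1-\varphi(x)|\le\xi\sqrt x .$$
Let $Z'=\varphi(W)\hat Z=\varphi(W)Z+\varphi(W)(\hat Z-Z)$. By (6),
$$\|W^{1/2}Z'\|_F\le184\sqrt D,\qquad\|Z'-Z\|_F\le183\xi\sqrt D .$$
The matrix $Z'-Z$ has at most $D$ nonzero columns, so $\operatorname{tr}Z'\ge(c_1-183\xi)D\ge c_1D/2$.

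*Step 3: the query span.* The columns of $Z'$ lie in the query span, and $Z'=Z'\Pi$. Hence $Z'=KWZ'\Pi$. Using $KWK=K$ and the Cauchy–Schwarz inequality,
$$\frac{c_1D}2\le\operatorname{tr}(\Pi KWZ')\le\|W^{1/2}K\Pi\|_F\,\|W^{1/2}Z'\|_F\le184\sqrt{D\operatorname{tr}(\Pi K)} .$$
Thus $\operatorname{tr}(\Pi K)\ge c_2D$. □

### 3.3 Lower Bound for a Drifting Sequence

We now arrange these instances into an admissible sequence, which gives the main result.

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. If $q_*\ge C$ and $\min(m,n)\ge R^2/\tau^2$, then every accurate algorithm has cost at least $ckq_*$. This holds even if it may query any of $A_1,\dots,A_h$ at any time.*

*Proof. Parameters.* Take $C=2/\xi^2$, $\beta=\lceil64/\xi\rceil$ and $C_1=2\beta+1$. Put
$$q=\lfloor\xi q_*\rfloor,\qquad L=\min\Big\{\Big\lfloor\frac{r^2}{8q}\Big\rfloor,\ \max\Big\{1,\Big\lfloor\frac h{C_1}\Big\rfloor\Big\}\Big\},\qquad u=\frac{2\varepsilon r\tau}\xi .$$
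Then $q\ge\xi q_*/2\ge1/\xi$. By (2), $q\le\xi r^2$ and $q^2\le\xi^2/(\varepsilon r)$. Consequently
$$L\ge1,\qquad d=8qkL\le R^2/\tau^2,\qquad16q^2u\le\tau .$$

*Matrices.* For $0\preceq W\preceq16q^2I$ and $P\succeq0$ of rank at most $k$, define
$$A(W,P)=\tau I+u(32P-W),$$
padded with zeros to size $m\times n$. The $d\times d$ block is positive semidefinite and has at most $k$ eigenvalues above $\tau$. Its tail norm is at most $\tau\sqrt d\le R$. Moreover,
$$\mathbb S_\tau(A(W,\Pi_i))=uH_i .$$

*Sequence.* Let $T=\max\{1,\lfloor h/(C_1L)\rfloor\}$, so that $h\le2C_1LT$. Draw independent copies $W^{(1)},\dots,W^{(T)}$ of $W$, each conditioned on $\mathcal E$.

If $h<C_1$, then $L=T=1$, and we use the constant sequence $A(W^{(1)},\Pi_1)$. Otherwise the sequence has $T$ epochs, and epoch $j$ has two phases.

1. Keep $W=W^{(j)}$. For $i=1,\dots,L$, move $P$ linearly from $0$ to $\Pi_i$ in $\beta$ calls, and back in $\beta$ calls.
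2. If $j<T$, keep $P=0$ and move $W$ linearly from $W^{(j)}$ to $W^{(j+1)}$ in $L$ calls.

The last matrix is then repeated until call $h$.

*Drift.* A step of the first phase has norm $32u\sqrt k/\beta\le\varepsilon R\le\nu R$.

The second phase occurs only if $T\ge2$. Then $L\le h/(2C_1)$, which forces $L=\lfloor r^2/(8q)\rfloor\ge r^2/(16q)$. It follows that $r^2/h\le8q/C_1\le q_*/2$. The third term of (2) then gives
$$\nu r/\varepsilon\ge q_*^3/8\ge q^3/(8\xi^3).$$
A step of the second phase therefore has norm at most
$$\frac{16q^2u\sqrt d}L\le\frac{32\varepsilon rq^2}{\xi L}R\le\frac{512\,\varepsilon q^3}{\xi r}R\le4096\,\xi^2\nu R\le\nu R .$$
So the sequence is always admissible.

*Reduction.* Suppose an accurate algorithm makes at most $\xi qDT/10$ products in expectation. Each $A_t$ depends on at most two of the $W^{(j)}$. So for some $j$, the expected number of products with matrices depending on $W^{(j)}$ is at most $\xi qD/5$.

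Given an oracle for an unconditioned $W$, sample the other copies and simulate the algorithm with $W^{(j)}=W$. Each relevant product takes one oracle query. Abort if more than $\xi qD$ queries are needed. Otherwise return $\hat H_i=X_t/u$, restricted to the leading $d\times d$ block, where $t$ is a call with input $A(W,\Pi_i)$.

Conditional on $\mathcal E$, the probability of aborting is at most $1/5$. Under the same conditioning, accuracy bounds the mean of the left side of (5), for the run without aborting, by
$$L\varepsilon^2R^2/u^2=\xi^2D/4 .$$
The simulation therefore achieves $\mathcal E$ and (5) with probability at least $0.99\,(1-\frac15-\frac14)>\frac12$. This contradicts Proposition 4.

The cost is thus at least
$$\frac{\xi qkLT}{10h}\ge\frac{\xi^2}{40C_1}\,kq_* .\qquad\square$$

**Corollary 1 (Fifth-root law).** *Let $Q=\big((\nu+1/h)/\varepsilon^2\big)^{1/5}$. For every $R\ge\tau$, cost $\tilde O(kQ)$ suffices. If $\varepsilon$ is below an absolute constant and $\min(m,n)\ge k\varepsilon^{-6/5}$, then cost $\Omega(kQ)$ is necessary for some $R\ge\tau$.*

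*Proof.* Put $\mu=\nu+1/h\in[\varepsilon,2]$ and $r_0=1/(\varepsilon Q^2)$. At $r=r_0$, the three terms of (2) are
$$Q,\qquad\frac Q\mu\ge\frac Q2,\qquad Q\Big(\frac1{h\mu}+\Big(\frac\nu\mu\Big)^{1/3}\Big)\in[Q,2Q].$$
The first term decreases with $r$ and the third increases. Hence $q_*\le2Q$ for every $r$, while $q_*\ge Q/2$ at $r_0$. Finally, $Q\ge\varepsilon^{-1/5}$ and $Q/2\le r_0^2\le\varepsilon^{-6/5}$, so Theorems 1 and 2 apply. □

### 3.4 Comparison with FRSVT

Let $q_1=\min\{(\varepsilon r)^{-1/2},r^2\}$, the value of $q_*$ for an isolated call. The models of Sec. 2.2 have rank $\tilde O(k+R^2/\tau^2)$. The next result shows that propagating substantially fewer leading singular vectors does not help in the worst case.

**Theorem 3 (Limit of range propagation).** *There are absolute constants $c,C>0$ with the following property. Let $q_1\ge C$, $\nu\ge C\varepsilon$, $\ell\le R^2/(2\tau^2)$ and $\min(m,n)\ge R^2/\tau^2$. Consider an algorithm whose only information about $A_1$ consists of $\mathbb S_\tau(A_1)$ and $\ell$ exact leading singular triplets of $A_1$. If it is accurate on $A_2$ for every admissible pair $A_1,A_2$, then on some such pair it makes at least $ckq_1$ products with $A_2$ in expectation.*

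*Proof.* Take $C=2/\xi^2$, $L=1$, $q=\lfloor\xi q_1\rfloor$, and $u$ as above. Then $d=8qk\le R^2/(2\tau^2)$. With $W$ conditioned on $\mathcal E$, set
$$A_1=\tau I_\ell\oplus A(W,0),\qquad A_2=\tau I_\ell\oplus A(W,\Pi_1),$$
and pad with zeros afterwards. Both tails have norm at most $\tau\sqrt{\ell+d}\le R$, and $\|A_2-A_1\|_F=64\varepsilon R/\xi\le\nu R$.

Since $W\succ0$, we have $\mathbb S_\tau(A_1)=0$, and the leading triplets can be taken to be $(\tau,e_i,e_i)$ for $i\le\ell$. This information is independent of $W$. The reduction in the proof of Theorem 2 then shows that more than $\xi qk/5$ products are needed in expectation. □

At $r=\varepsilon^{-1/5}$, Theorem 3 gives $\Omega(k\varepsilon^{-2/5})$ for every $\ell\le k\varepsilon^{-2/5}/2$. Power iteration loses a further polynomial factor.

**Proposition 5.** *Run FRSVT from a Gaussian block of $\ell\ge k$ columns with $\eta$ power iterations, where $\ell$ and $\eta$ depend only on $k$ and $\varepsilon$. If one call is accurate for all $R$ and all dimensions, then it uses at least $k/(7\varepsilon)$ products.*

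*Proof.* Put $a=2\eta+1$, $\tau=1$, $R^2=6\ell$ and
$$A=\operatorname{diag}\big((1+\tfrac1{2a})I_k,\ I_{6\ell-k}\big).$$
Let $U$ hold the first $k$ coordinate vectors. Let $P_0$ and $P$ project onto $\operatorname{Range}(\Omega)$ and $\operatorname{Range}(A^a\Omega)$.

Applying $A^a$ multiplies the quotient $\|U^\top x\|^2/\|x\|^2$ by at most $(1+\frac1{2a})^{2a}\le e$. By the Courant–Fischer theorem,
$$\mathbb E\operatorname{tr}(U^\top PU)\le e\,\mathbb E\operatorname{tr}(U^\top P_0U)=ek/6<k/2 .$$
The columns of the output lie in $\operatorname{Range}(P)$, so the mean-square error is at least $\mathbb E\|(I-P)\mathbb S_1(A)\|_F^2\ge k/(8a^2)$. Accuracy requires $\ell a^2\ge k/(48\varepsilon^2)$. Since $\ell\ge k$, the number of products is at least $\ell a\ge k/(7\varepsilon)$. □

## 4 DISCUSSIONS

When at most $k$ singular values exceed the threshold, the exponent of $1/\varepsilon$ in the cost of the guarantee of [1] can be lowered from $2$ to $2/5$. On long sequences whose drift is comparable to the tolerance, propagation lowers it to $1/5$. Neither exponent can be improved in this model. The saving comes from remembering the singular directions that thresholding discards, since these directions are what slow a Krylov method down. Thresholds that vary between calls are covered whenever the rescaled sequence $A_t/\tau_t$ is admissible.

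A polylogarithmic gap remains between the bounds, and the constants in the lower bounds are far from practical. The algorithm stores $\tilde O(k+R^2/\tau^2)$ vectors and has not been analyzed in finite precision. Theorem 3 restricts only methods that propagate leading singular triplets. Whether some other small summary of the previous calls can attain the exponent $1/5$ is open.
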